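\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{coro}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Ker}{\operatorname{Ker}}
\newcommand{\bA}{{\bm A}}
\newcommand{\bG}{{\bm G}}
\newcommand{\bT}{{\bm T}}
\newcommand{\bS}{{\bm S}}
\newcommand{\bP}{{\bm P}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}

\title{Exact solution of the bulk equation of regular banded block-Toeplitz matrices by one-sided inversion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
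\maketitle

\begin{abstract}
Exact diagonalization of a clean lattice model with arbitrary boundary conditions rests on a theorem of Cobanera, Alase, Ortiz and Viola. For a sufficiently long banded block-Toeplitz matrix whose symbol is \emph{regular}, meaning that its determinant is not identically zero, every solution of the bulk equation is uniquely the sum of a solution of the infinite system and two finitely supported solutions, one at each edge. We give a short, self-contained proof that uses no normal form, linearization or transfer matrix. Its only input is that a regular symbol is invertible over the two fields of formal Laurent series. The two inverses produce the three summands explicitly, for every chain whose length is at least the order of the recurrence. A brief induction then counts the solutions of each type. As an application, we recover the eigenvector Ansatz for corner-modified matrices of such length, at every eigenvalue for which the shifted symbol is regular.
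\end{abstract}

\section{Introduction}

A finite-range lattice model that is translation-invariant up to boundary conditions is described by a banded block-Toeplitz (BBT) matrix, modified in its first and last few rows. The unmodified rows of the eigenvalue problem form the \emph{bulk equation}, a vector recurrence with constant coefficients on a finite interval. Once its solutions are known, the remaining rows pose a linear problem whose size does not grow with the chain. If the extreme coefficients of the recurrence are invertible, every solution extends to the infinite lattice. In many models of interest they are not invertible, and further solutions appear at the edges.

The main theorem of Cobanera, Alase, Ortiz and Viola \cite[Theorem 3.14]{CAOV} accounts for all of these solutions.\footnote{Statements of Ref.~\cite{CAOV} are numbered as in the arXiv version of December 2016.} Let $\bA$ be the doubly-infinite matrix of a regular recurrence of order $\tau$ with $d\times d$ blocks, and let $\sigma=d\tau-\dim\Ker\bA$. The theorem states that, on an interval $[L,R]$ of $N\geq 2\sigma+\tau$ sites, the solution space of the bulk equation is
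\begin{equation}
\label{main}
\M_{L,R}=\bP_{L,R}\Ker\bA\ \oplus\ \F_L^-\ \oplus\ \F_R^+ .
\end{equation}
Here $\bP_{L,R}$ is truncation to the interval, and $\F_L^-$, $\F_R^+$ consist of \emph{emergent} solutions, supported on the first and last $\sigma$ sites. This result underlies the generalization of Bloch's theorem in Refs.~\cite{Bloch1,Bloch2}.

The purpose of this paper is to prove Eq.~\eqref{main} as directly as possible. We proceed in three steps.

$\bullet$ \textbf{Step I:} \emph{Split a bulk solution.} Extended by zero, a bulk solution violates the infinite recurrence only near the two edges. We cancel each violation with the Green's function that propagates \emph{away} from the chain. The two corrections leave only finite tails inside the chain, and these are the emergent solutions. What remains solves the infinite recurrence.

$\bullet$ \textbf{Step II:} \emph{Bound the tails.} The shifts of a tail are linearly independent, so a dimension count bounds its length by $\sigma$. This completes the proof of Eq.~\eqref{main}, under the weaker hypothesis $N\geq\max(\tau,\sigma)$.

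$\bullet$ \textbf{Step III:} \emph{Identify the summands.} This step is not needed for Eq.~\eqref{main}. It expresses the summands through the roots of the determinant of the symbol, as the eigenvector Ansatz of Ref.~\cite{CAOV} requires.

It is useful to compare this route with earlier ones. The proof in Ref.~\cite{CAOV} computes $\Ker\bA$ and $\dim\M_{L,R}$ from the Smith normal form. It then decomposes the half-line solution spaces under a unilateral shift, and passes to finite intervals through a stabilizing chain of subspaces. The decomposition also has an older history in control theory. For first-order recurrences it is the splitting of a descriptor system into forward and backward subsystems \cite{Lewis}. It can be read off from the Weierstrass canonical form of a regular pencil, and higher orders can be reduced to this case by linearization. For arbitrary order, the closest earlier result is due to Antoniou, Vardulakis and Karampetakis \cite{AVK}, who describe the solutions on a finite interval through the finite and infinite spectral structure of a matrix polynomial (see Ref.~\cite{GLR} for that theory). All these routes first develop a structure theory for the symbol and then deduce the splitting. Step I obtains the splitting without a canonical form, a root or a dimension count. Non-invertible coefficients can also be treated by perturbation, as in recent work on asymptotic spectra \cite{KSB}; no limit is needed here.

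Our contribution is the proof, and its ingredients have precedents. The two expansions of the inverse symbol are the forward and backward fundamental matrices of Refs.~\cite{LM,KJA}, where they are used to write solution formulas. One-sided inverses of scalar recurrences on $\Z$ appear in Ref.~\cite{Muller}, and the roles of $0$ and $\infty$ are familiar from the description of singular systems by sheaves on the projective line \cite{LRRS}. The idea of acting on emergent solutions with a unilateral shift is taken from Ref.~\cite{CAOV}. The lemma used in Step III is a classical fact, which we prove by the standard device of removing one linear factor at a time. No result of these works is assumed below.

Section~\ref{sec:prelim} fixes the notation. Steps I and II occupy Sec.~\ref{sec:split} and Sec.~\ref{sec:support}, and Step III is carried out in Sec.~\ref{sec:roots}. Section~\ref{sec:app} derives the Ansatz and illustrates it on the Majorana chain.

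\section{Preliminaries}
\label{sec:prelim}

\subsection{Banded block-Laurent matrices}

Let $\V$ be the space of all sequences $\Psi=\{\psi_j\}_{j\in\Z}$ with $\psi_j\in\C^d$, and let $(\bT\Psi)_j=\psi_{j+1}$. For integer or infinite $L,R$, the projector $\bP_{L,R}$ sets to zero the entries outside $L\leq j\leq R$. Its range is $\V_{L,R}$, which is $\{0\}$ if $R<L$.

A \emph{symbol} $A(w)=\sum_{r=p}^q a_rw^r$, with $d\times d$ complex coefficients, defines the banded block-Laurent matrix $\bA=A(\bT)$. We allow $a_p$ and $a_q$ to vanish. Put
\[
p'\equiv\min(p,0),\qquad q'\equiv\max(q,0),\qquad \tau\equiv q'-p',\qquad
G(w)\equiv w^{-p'}A(w)=\sum_{k=0}^{\tau}g_kw^k .
\]
The symbol is \emph{regular} if $\det G(w)$ is not the zero polynomial. The matrix $\bG=G(\bT)$ is just $\bA$ with its rows relabelled,
\[
(\bG\Psi)_j=\sum_{k=0}^{\tau}g_k\psi_{j+k}=(\bA\Psi)_{j-p'} ,
\]
so $\Ker\bG=\Ker\bA$. Since row $j$ of $\bG$ involves only the sites $j,\dots,j+\tau$,
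\begin{equation}
\label{local}
(\bG\bP_{L,R}\Psi)_j=(\bG\Psi)_j\qquad\text{for } L\leq j\leq R-\tau .
\end{equation}

\subsection{The bulk equation}

On $N=R-L+1$ sites, the BBT matrix of the symbol is $A_N=\bP_{L,R}\bA|_{\V_{L,R}}$. Its \emph{bulk rows} are those with $L-p'\leq i\leq R-q'$, and they correspond to the rows $L\leq j\leq R-\tau$ of $\bG$. A \emph{corner-modified} BBT matrix is any matrix $C$ that has the same bulk rows as $A_N$.

\begin{defn}
For $L\in\Z\cup\{-\infty\}$ and $R\in\Z\cup\{\infty\}$, the \emph{bulk solution space} is
\[
\M_{L,R}\equiv\{\Psi\in\V_{L,R}\ |\ (\bG\Psi)_j=0\ \text{ for } L\leq j\leq R-\tau\}.
\]
For finite $L$, the \emph{emergent space} $\F_L^-$ consists of the finitely supported elements of $\M_{L,\infty}$. For finite $R$, the space $\F_R^+$ consists of the finitely supported elements of $\M_{-\infty,R}$. We set $\F^-_{-\infty}=\F^+_{\infty}=\{0\}$.
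\end{defn}

These are the spaces of Ref.~\cite{CAOV}. There, $\F_L^-$ is introduced as the part of $\M_{L,\infty}$ annihilated by a power of the unilateral shift $\bS\equiv\bP_{L,\infty}\bT$, which is the same as having finite support. The same applies to $\F_R^+$.

\section{Structural characterization of the bulk solution space}

Throughout this section the symbol is regular.

\subsection{Splitting by one-sided inverses}
\label{sec:split}

Let $\U^-$ be the space of sequences that vanish far enough to the right, and $\U^+$ the space of those that vanish far enough to the left.

\begin{lem}
\label{inverse}
$\bG$ maps each of $\U^-$ and $\U^+$ bijectively onto itself.
\end{lem}

\begin{proof}
Identify $\Psi$ with $\sum_j\psi_jw^{-j}$. Then $\U^-=\C((w))^d$ and $\U^+=\C((w^{-1}))^d$, where $\C((w))$ and $\C((w^{-1}))$ are the fields of formal Laurent series. On both spaces $\bG$ is multiplication by $G(w)$, and a square matrix with nonzero determinant over a field is invertible.
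\end{proof}

The splitting follows at once. We allow infinite endpoints, so that the half-lines are covered by the same argument.

\begin{thm}
\label{split}
Let $A(w)$ be regular and $N=R-L+1\geq\tau$. Then
\[
\Ker\bA\times\F_L^-\times\F_R^+\longrightarrow\M_{L,R},\qquad
(\Theta,F^-,F^+)\longmapsto\bP_{L,R}(\Theta+F^-+F^+),
\]
is an isomorphism.
\end{thm}

\begin{proof}
The map takes values in $\M_{L,R}$ by Eq.~\eqref{local}. Below, objects marked $-$ are taken to be zero if $L=-\infty$, and objects marked $+$ are taken to be zero if $R=\infty$.

\emph{Surjectivity.} If $\Psi\in\M_{L,R}$, then
\[
\bG\Psi=J^-+J^+,\qquad\text{with } J^-\in\V_{L-\tau,L-1},\quad J^+\in\V_{R-\tau+1,R}.
\]
By Lemma~\ref{inverse}, there are $X^\pm\in\U^\pm$ with $\bG X^\pm=J^\pm$. Set
\[
\Theta=\Psi-X^--X^+,\qquad F^-=\bP_{L,\infty}X^-,\qquad F^+=\bP_{-\infty,R}X^+ .
\]
Then $\bG\Theta=0$ and $\Psi=\bP_{L,R}(\Theta+F^-+F^+)$. The sequence $F^-$ has finite support because $X^-\in\U^-$, and it lies in $\M_{L,\infty}$ by Eq.~\eqref{local}, because $J^-$ vanishes for $j\geq L$. Thus $F^-\in\F_L^-$. Likewise $F^+\in\F_R^+$, because $X^+\in\U^+$ and $J^+$ vanishes for $j\leq R-\tau$.

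\emph{Injectivity.} If $(\Theta,F^-,F^+)$ is mapped to zero, then $\Theta+F^-+F^+=Y^-+Y^+$, with $Y^-\in\V_{-\infty,L-1}$ and $Y^+\in\V_{R+1,\infty}$. Applying $\bG$ gives
\[
\bG(F^--Y^-)=\bG(Y^+-F^+).
\]
The left side vanishes for $j\geq L$, and the right side vanishes for $j\leq R-\tau$. Since $N\geq\tau$, these two ranges cover $\Z$, so both sides are zero. As $F^\pm-Y^\pm\in\U^\pm$, Lemma~\ref{inverse} gives $F^\pm=Y^\pm$. But $F^\pm$ and $Y^\pm$ have disjoint supports, so they all vanish, and hence so does $\Theta$.
\end{proof}

\subsection{Dimension and support}
\label{sec:support}

It remains to show that the emergent solutions fit inside the chain.

\begin{lem}
\label{dimension}
If $L,R$ are finite and $N\geq\tau$, then $\dim\M_{L,R}=d\tau$.
\end{lem}

\begin{proof}
$\M_{L,R}$ is the kernel of $\bP_{L,R-\tau}\bG:\V_{L,R}\to\V_{L,R-\tau}$. Given $J$ in the target, solve $\bG X=J$ by Lemma~\ref{inverse}. By Eq.~\eqref{local}, $\bP_{L,R}X$ is a preimage of $J$. The map is therefore onto, and its kernel has dimension $dN-d(N-\tau)$.
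\end{proof}

By translation invariance, the dimensions $s_-\equiv\dim\F_L^-$ and $s_+\equiv\dim\F_R^+$ do not depend on the finite endpoints $L,R$. We can now state the main theorem.

\begin{thm}
\label{mainthm}
Let $A(w)$ be regular, $L\leq R$ finite, and $\sigma\equiv d\tau-\dim\Ker\bA$. Then:
\begin{enumerate}
\item[(i)] $s_-+s_+=\sigma$, and $\F_L^-\subseteq\V_{L,L+s_--1}$, $\ \F_R^+\subseteq\V_{R-s_++1,R}$.
\item[(ii)] If $N\geq\max(\tau,s_-,s_+)$, and in particular if $N\geq2\sigma+\tau$, then
\[
\M_{L,R}=\bP_{L,R}\Ker\bA\oplus\F_L^-\oplus\F_R^+ .
\]
\end{enumerate}
\end{thm}

\begin{proof}
(i) Theorem~\ref{split} and Lemma~\ref{dimension}, applied to any finite interval of at least $\tau$ sites, give $\dim\Ker\bA+s_-+s_+=d\tau$. By Eq.~\eqref{local}, the shift $\bS=\bP_{L,\infty}\bT$ maps $\F_L^-$ into itself. If the last nonzero entry of $F\in\F_L^-$ is at site $L+k-1$, then $F,\bS F,\dots,\bS^{k-1}F$ end at $k$ different sites. They are linearly independent, so $k\leq s_-$. For $\F_R^+$, use $\bP_{-\infty,R}\bT^{-1}$ and the first nonzero entry.

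(ii) By (i), $\bP_{L,R}$ acts as the identity on $\F_L^-$ and $\F_R^+$. The claim is then Theorem~\ref{split}.
\end{proof}

This completes the proof of Eq.~\eqref{main}.

\begin{remark}
\label{remK}
By (i), the emergent spaces are the kernels of two block-triangular matrices of size $d\sigma\times d\sigma$,
\[
K^-\equiv\bP_{L,L+\sigma-1}\bG|_{\V_{L,L+\sigma-1}},\qquad
K^+\equiv\bP_{R-\tau-\sigma+1,R-\tau}\bG|_{\V_{R-\sigma+1,R}},
\]
because the other half-line equations hold trivially on these subspaces. This recovers Corollary 3.15 of Ref.~\cite{CAOV}. Note also that the hypothesis $N\geq\tau$ of Theorem~\ref{split} cannot be weakened: for $N<\tau$, the target has dimension $dN$, while the domain has dimension $d\tau$.
\end{remark}

\subsection{Extended solutions and multiplicities}
\label{sec:roots}

To make the three summands explicit, write
\begin{equation}
\label{roots}
\det G(w)=c\,w^{s_0}\prod_{\ell=1}^n(w-z_\ell)^{s_\ell},\qquad s_\infty\equiv d\tau-\deg\det G,
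\end{equation}
where $c\neq0$ and the $z_\ell$ are distinct and nonzero. Fix a finite $L$ and regard $\bS$ as a map of $\V_{L,\infty}$, so that $\M_{L,\infty}=\Ker G(\bS)$.

\begin{lem}
\label{charpoly}
Let $H(w)$ be a $d\times d$ matrix polynomial with $\det H\not\equiv0$. Then $\Ker H(\bS)$ is finite-dimensional, and the characteristic polynomial of $\bS$ on it is a constant multiple of $\det H(w)$.
\end{lem}

\begin{proof}
We use induction on $\deg\det H$. If $\det H$ is constant, then $H$ has a polynomial inverse by Cramer's rule, and the kernel is zero. Otherwise, choose $z\in\C$ and a rank-one projector $\pi$ with $H(z)\pi=0$. Then $H=H_1E$, where
\[
E(w)=1-\pi+(w-z)\pi,\qquad H_1(w)=H(w)(1-\pi)+\frac{H(w)\pi}{w-z}
\]
are matrix polynomials, and $\det H=(w-z)\det H_1$. The map $E(\bS)$ acts as $\bS-z$ on one scalar component and as the identity on the others. For any right side, the recurrence $x_{j+1}-zx_j=y_j$, $j\geq L$, has exactly one solution for each value of $x_L$. Hence $E(\bS)$ is onto, and its kernel is a line on which $\bS=z$. It follows that $E(\bS)$, which commutes with $\bS$, identifies the quotient of $\Ker H(\bS)$ by this line with $\Ker H_1(\bS)$. The characteristic polynomial on $\Ker H(\bS)$ is therefore $w-z$ times the one on $\Ker H_1(\bS)$.
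\end{proof}

\begin{thm}
\label{mult}
If $A(w)$ is regular, then $s_-=s_0$, $s_+=s_\infty$, and
\[
\Ker\bA=\bigoplus_{\ell=1}^n\K_\ell,\qquad
\K_\ell\equiv\Ker\bA\cap\Ker(\bT-z_\ell)^{s_\ell},\qquad\dim\K_\ell=s_\ell .
\]
\end{thm}

\begin{proof}
By Theorem~\ref{split} with $R=\infty$, we have $\M_{L,\infty}=\bP_{L,\infty}\Ker\bA\oplus\F_L^-$, and $\bP_{L,\infty}$ is injective on $\Ker\bA$. On the second summand $\bS$ is nilpotent. On the first it is similar to the invertible map $\bT|_{\Ker\bA}$, since $\bS\bP_{L,\infty}=\bP_{L,\infty}\bT$. By Lemma~\ref{charpoly}, the two characteristic polynomials must be $w^{s_0}$ and $\prod_{\ell=1}^n(w-z_\ell)^{s_\ell}$, respectively. Thus $s_-=s_0$, and the $\K_\ell$ are the generalized eigenspaces of $\bT|_{\Ker\bA}$, with the stated dimensions. Finally, $s_+=\sigma-s_0=s_\infty$ by Theorem~\ref{mainthm}(i).
\end{proof}

The spaces $\K_\ell$ can be written in coordinates as in Ref.~\cite{CAOV}. For $z\neq0$ and $v\geq1$, let $\Phi_{z,v}\equiv\{\partial_z^{v-1}z^j\}_{j\in\Z}$. Differentiating $\bA\Phi_{z,1}u=\Phi_{z,1}A(z)u$, for $u\in\C^d$, gives
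\begin{equation}
\label{leibniz}
\bA\,\Phi_{z,v}u=\sum_{x=1}^{v}\binom{v-1}{x-1}\Phi_{z,x}\,A^{(v-x)}(z)\,u .
\end{equation}
In particular, $\bT-z$ annihilates $\Phi_{z,1}$ and sends $\Phi_{z,v}$ to $(v-1)\Phi_{z,v-1}$ for $v>1$. Each $\Phi_{z,v}$ is $z^j$ times a polynomial in $j$ of degree exactly $v-1$, so these sequences are linearly independent. The first $s$ of them thus span the scalar solutions of $(\bT-z)^s\Phi=0$, since such a solution is determined by $s$ consecutive entries. Consequently,
\begin{equation}
\label{coords}
\K_\ell=\Big\{\sum_{v=1}^{s_\ell}\Phi_{z_\ell,v}u_v\ \Big|\ (u_1,\dots,u_{s_\ell})\in\Ker A_{s_\ell}(z_\ell)\Big\},
\end{equation}
where $A_s(z)$ is the upper block-triangular matrix with blocks $\binom{v-1}{x-1}A^{(v-x)}(z)$, $1\leq x\leq v\leq s$, read off from Eq.~\eqref{leibniz}.

\section{Applications}
\label{sec:app}

\subsection{Completeness of the eigenvector Ansatz}

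Take $L=1$ and $R=N$. The following statement covers ordinary eigenvectors ($\kappa=1$) and generalized eigenvectors together.

\begin{coro}
Let $C$ be a corner-modified BBT matrix with symbol $A(w)$. Suppose that $A(w)-\epsilon$ is regular, and let $z_\ell,s_\ell,s_0,s_\infty$ be its data as in Eq.~\eqref{roots}. If $\kappa\geq1$ and $N\geq\kappa\tau$, then every $\Psi\in\Ker(C-\epsilon)^\kappa$ has the form
\begin{equation}
\label{ansatz}
\psi_j=\sum_{\ell=1}^n y_\ell(j)\,z_\ell^{\,j}+f_j^-+f_j^+,\qquad 1\leq j\leq N .
\end{equation}
Here $y_\ell$ is a vector polynomial of degree less than $\kappa s_\ell$, $f^-_j=0$ for $j>\kappa s_0$, and $f_j^+=0$ for $j\leq N-\kappa s_\infty$. Moreover, $\Ker(C-\epsilon)^\kappa$ is isomorphic to the kernel of a square boundary matrix of size $d\kappa\tau$.
\end{coro}

\begin{proof}
For every $\Psi\in\V_{1,N}$, the sequences $(C-\epsilon)^\kappa\Psi$ and $(\bA-\epsilon)^\kappa\Psi$ agree on the sites $1-\kappa p'\leq i\leq N-\kappa q'$. For $\kappa=1$ this is the definition of $C$. It follows for larger $\kappa$ by induction, because a bulk row $i$ involves only the sites $i+p',\dots,i+q'$. Hence $\Ker(C-\epsilon)^\kappa$ lies in the bulk solution space of the regular symbol $(A(w)-\epsilon)^\kappa$, taken with exponents from $\kappa p'$ to $\kappa q'$. This symbol has order $\kappa\tau$ and multiplicities $\kappa s_\ell$, $\kappa s_0$, $\kappa s_\infty$. Theorems~\ref{split}, \ref{mainthm}(i) and \ref{mult} give Eq.~\eqref{ansatz}, and Eq.~\eqref{coords} and Remark~\ref{remK} supply a basis of $d\kappa\tau$ bulk solutions. The boundary matrix is obtained by applying the remaining $d\kappa\tau$ scalar rows of $(C-\epsilon)^\kappa$ to this basis.
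\end{proof}

\subsection{The Majorana chain}

Consider Kitaev's chain \cite{Kitaev} with hopping and pairing both equal to $t\neq0$ and chemical potential $\mu$, the example solved in Ref.~\cite{CAOV}. Here $d=\tau=2$, and
\[
A(w)=\begin{bmatrix}-\mu-t(w+w^{-1})&t(w-w^{-1})\\-t(w-w^{-1})&\mu+t(w+w^{-1})\end{bmatrix},
\]
so that
\[
\det\big[w(A(w)-\epsilon)\big]=-2\mu t\,w^3+(\epsilon^2-\mu^2-4t^2)\,w^2-2\mu t\,w .
\]
The solutions can be counted by inspection. If $\mu\neq0$, then $s_0=s_\infty=1$: there are two extended solutions, and one solution supported on each end site. If $\mu=0$ and $\epsilon\neq\pm2t$, then $s_0=s_\infty=2$: there are no extended solutions, and each edge carries two solutions supported on at most two sites. In both cases Eq.~\eqref{main} holds for all $N\geq2$, whereas the condition $N\geq2\sigma+\tau$ asks for $N\geq6$ and $N\geq10$, respectively.

\section{Summary and Outlook}

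For a regular symbol, the splitting of bulk solutions into extended and emergent parts follows from the existence of two one-sided inverses. The proof also yields a formula. If $\Gamma^\pm$ denotes the inverse of $\bG$ on $\U^\pm$, then a bulk solution on a finite chain equals $\Gamma^+(J^-+J^+)$, and so its extended part is
\[
\Theta=(\Gamma^+-\Gamma^-)J^- .
\]
This is the familiar construction of a free solution as the difference between a retarded and an advanced response. The emergent solutions measure how far each response reaches into the chain, against its own direction of propagation.

Sections~\ref{sec:split} and \ref{sec:support} use no property of the complex numbers, so Theorems~\ref{split} and \ref{mainthm} hold over any field. Regularity, on the other hand, is essential to Lemma~\ref{inverse}. Singular symbols, which correspond to flat bands, are excluded from the theorem of Ref.~\cite{CAOV} and from ours. It would be interesting to see how much of the argument survives when the inverses are replaced by generalized inverses over the same two fields.

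\end{document}
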